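# When Can Combining Samplers Beat Choosing One? Matching Bounds for Sampler Combination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate query engines keep several weighted samples of one table and must decide how to use them for a SUM or COUNT query. SamComb takes the best single sampler as its target and approaches it with a bandit. Pooling the samplers can be arbitrarily more accurate, but it needs the probability of each drawn tuple under *every* sampler, while a stored sample records only its own. We determine how much of this advantage can be recovered in the worst case.

Consider $N$ tuples, $k\ge2$ arbitrary samplers, $n$ draws that reveal their own probability, and $\ell\le\min\{n,N\}$ lookups that reveal all $k$ probabilities of a tuple. Let $s=\max\{\ell,1\}$ and $\Gamma=\min\{n/s,(N/s)^{1-1/k}\}$. We give an estimator whose mean squared error is at most $5k\Gamma$ times the second-moment bound for pooling. For fixed $k$ and large $\Gamma$, this is optimal up to a constant. In fact, every adaptive algorithm has a COUNT query on which pooling beats the best sampler by a factor $\Omega(\Gamma)$, while the algorithm beats it by at most a factor $1+o(1)$. For growing $k$ and large $N/s$, we determine the logarithm of the best possible saving over the factor $N/s$, up to absolute constants.

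## 1 INTRODUCTION

A database can answer the following query quickly by reading a weighted sample in place of the table.

```
SELECT SUM(amount) FROM orders WHERE flagged = 1
```

The error depends on how well the sampler covers the matching tuples, so systems keep several samplers. Peng et al. [1] ask how to divide a budget of $n$ draws among them. They show that, among weighted averages of the samplers' individual estimates, it is optimal to give the whole budget to the best sampler [1, Lemma 1]. Their framework, SamComb, approaches this ideal with a relative gap of $O(\ln n/n)$. We ask whether the ideal itself can be beaten.

**Selecting vs. Pooling.** Suppose one sampler covers half of the matching tuples well, and another covers the other half. Both are poor, but their mixture is good. Multiple importance sampling [3] exploits this by dividing each drawn value by its average probability over all samplers. We call this *pooling*. Its advantage over selection is unbounded.

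**The Missing Probabilities.** In [1], a sampler may be any positive probability vector. Each sampler has its own probability table, and each stored sample has one probability column. A sequential scan of one sample therefore does not say how likely the other samplers were to draw the same tuple.

Sometimes these probabilities can be recomputed. This is the case for the three built-in samplers of [1] when the relevant columns and totals are at hand, and pooling is then directly available. We study general samplers, such as those maintained by separate parties or based on columns that the other samples omit. For them, the missing probabilities cost a random access, which we call a *lookup*.

**A Threshold.** Without lookups, an algorithm can still notice tuples that occur in several samples. We show that this recovers the advantage of pooling up to a factor $O(kN^{1-1/k})$. For fixed $k$ and a budget of at least $N^{1-1/k}$, an advantage smaller than a constant times $N^{1-1/k}$ can be lost *entirely*. For two samplers, the threshold is $\sqrt N$.

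Our contributions are as follows, with $s$ and $\Gamma$ as in the abstract.

1. We give an estimator that is within a factor $5k\Gamma$ of the second-moment bound for pooling on every instance. It needs no exploration and no bound on the values or probabilities (Theorem 1).
2. For fixed $k$ and large $\Gamma$, we construct COUNT queries on which pooling gains a factor $\Omega(\Gamma)$, yet no algorithm can guarantee a constant-factor gain over the best sampler. The algorithm may be adaptive, biased and nonlinear (Theorem 2).
3. We extend the analysis to every $k$ when $N/s$ is large. A cube-root term appears in the exponent, and the dependence on $k$ levels off at about $\ln^2(N/s)$ samplers (Theorem 3).

Section 2 defines the problem. Sections 3 and 4 give the estimator and the lower bound, and Section 5 treats many samplers. Section 6 discusses related work and Section 7 concludes. Every proof sketch is completed in the appendix.

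## 2 PROBLEM FORMALIZATION

### 2.1 Draws and Lookups

An *instance* consists of values $y_1,\dots,y_N\in\mathbb R$ and $k\ge2$ strictly positive probability vectors $p_1,\dots,p_k$ on the tuple ids $1,\dots,N$. A tuple that fails the predicate has value $0$. The query answer is $\mu=\sum_t y_t$. In a *COUNT instance*, all values are $0$ or $1$.

**DEFINITION 1 (ALGORITHM).** *An algorithm knows $N,k,n,\ell$ and has two operations:*

- *A **draw** from sampler $i$ returns $(t,y_t,p_i(t))$ for a fresh $t\sim p_i$.*
- *A **lookup** of any id $t$ returns $y_t,p_1(t),\dots,p_k(t)$.*

*It makes at most $n$ draws and $\ell$ lookups, which may be adaptive and randomized, and outputs a number $\hat\mu$. Its error is $\mathrm{MSE}=\mathbb E(\hat\mu-\mu)^2$.*

Scanning precomputed samples, as in [1], is the case $\ell=0$. Throughout, $n\ge1$ and $0\le\ell\le\min\{n,N\}$. We write

$$s=\max\{\ell,1\},\qquad H=N/s,\qquad L=\ln H,\qquad \Gamma=\min\{n/s,\ H^{1-1/k}\}.$$

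### 2.2 The Price of Pooling

Let $\bar p=\frac1k\sum_i p_i$, and define

$$V=\min_i\sum_t\frac{y_t^2}{p_i(t)}-\mu^2,\qquad W=\sum_t\frac{y_t^2}{\bar p(t)}.$$

The ideal allocation of [1] has error $V/n$. SamComb's default estimator, the plain average of all observed ratios $y_t/p_i(t)$, has error at least $V/n$ under every adaptive allocation [2, Theorem 1].

Pooling averages $y_t/\bar p(t)$ over $n$ draws from $\bar p$. Its error is $(W-\mu^2)/n$, and we use the upper bound $W/n$ as the benchmark. By Cauchy–Schwarz, $\mu^2\le W$. If a pooled draw matches the predicate with probability at most $1/2$, then $\mu^2\le W/2$, so the benchmark is within a factor two of the error of pooling.

**EXAMPLE 1.** *Let $y=(1,1)$, $p_1=(1-a,a)$ and $p_2=(a,1-a)$. Then $W=4$, while $V\ge 1/a-4$. The advantage $V/W$ is unbounded as $a\to0$.*

**PROBLEM 1 (PRICE OF POOLING).** *Determine $\rho=\rho(N,k,n,\ell)$, the infimum of all $R$ such that some algorithm has $\mathrm{MSE}\le RW/n$ on every instance.*

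## 3 ESTIMATION FRAMEWORK

We first reduce the design of an estimator to a problem about one tuple. We then solve that problem by a truncated inclusion–exclusion formula.

### 3.1 Miss Rules

Suppose we make a Poisson$(n/2)$ number of draws, each from a uniformly random sampler. Let $C_{it}$ count the draws of tuple $t$ from sampler $i$. These counts are independent Poisson variables with *rates*

$$\lambda_{it}=\frac{np_i(t)}{2k},\qquad\text{whose sum is}\qquad \Lambda_t=\frac{n\bar p(t)}2 .$$

We drop the subscript $t$ when discussing one tuple.

**DEFINITION 2 (MISS RULE).** *A miss rule is a function $g$ of the counts $C_1,\dots,C_k$ and of those rates $\lambda_i$ for which $C_i\ge1$. It must equal $1$ when all counts are zero. Let $b=\mathbb Eg$. The rule has quality $(\beta,v)$ if, for every vector of positive rates,*

$$\Lambda b^2\le\beta\qquad\text{and}\qquad\Lambda\operatorname{var}(g)\le v .$$

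**Algorithm 1: Estimation with a miss rule**

1. Generate $m\sim\mathrm{Poisson}(n/2)$. If $m>n$, return $0$.
2. Make $m$ draws, each from a uniformly random sampler. Let $X=\sum_t y_t(1-g_t)$.
3. Look up $\ell$ independent uniform ids $t_1,\dots,t_\ell$. Let $Y=\frac N\ell\sum_j y_{t_j}b_{t_j}$, or $Y=0$ if $\ell=0$.
4. Return $X+Y$.

Unseen tuples contribute zero to $X$, and a lookup supplies all the rates needed to compute $b_t$. Thus the algorithm uses only available information.

**LEMMA 1.** *With a rule of quality $(\beta,v)$, Algorithm 1 has $\mathrm{MSE}\le2(H\beta+v+1)W/n$.*

PROOF. First ignore the test $m>n$. Note that $\sum_t y_t^2/\Lambda_t=2W/n$, and put $B=\sum_t y_tb_t$. The variable $X$ has mean $\mu-B$. Its summands are independent, so its variance is at most $2vW/n$.

If $\ell\ge1$, then $Y$ is independent of $X$, has mean $B$, and has variance at most $H\sum_t y_t^2b_t^2\le2H\beta W/n$. If $\ell=0$, the squared bias satisfies the same bound, because $B^2\le N\sum_t y_t^2b_t^2$ and $H=N$.

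Finally, Chebyshev's inequality gives $\Pr(m>n)\le2/n$. Returning $0$ on this event adds at most $2\mu^2/n\le2W/n$. □

### 3.2 Truncated Inclusion–Exclusion

Each factor $1-C_i/\lambda_i$ has mean zero and equals $1$ when $C_i=0$. A product of such factors is therefore a miss rule with $b=0$. However, one tiny rate makes its variance enormous. We discard rates below a threshold:

$$g=\prod_{i:\ \lambda_i\ge\tau}\Big(1-\frac{C_i}{\lambda_i}\Big),\qquad \tau=H^{-1/k}.\tag{1}$$

If sampler $i$ did not draw the tuple, we cannot tell whether $\lambda_i\ge\tau$. This does not matter, since that sampler contributes a factor $1$ in both cases.

**EXAMPLE 2.** *Let $k=2$, $N=10^6$ and $\ell=0$, so that $\tau=10^{-3}$. A tuple with rates $(0.5,10^{-9})$ receives weight $1-g=2C_1$. A tuple with rates $(0.5,0.25)$ receives weight $2C_1+4C_2-8C_1C_2$. Both weights have mean $1$, and they agree whenever sampler 2 misses the tuple.*

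**THEOREM 1.** *There is an algorithm with $\mathrm{MSE}\le5k\Gamma W/n$ on every instance.*

PROOF. Consider rule (1). If all rates are below $\tau$, then $g=1$, so $\operatorname{var}(g)=0$ and $\Lambda b^2\le k\tau$. Otherwise $b=0$ and, since $\tau\le1$,

$$\operatorname{var}(g)=\prod_{i:\ \lambda_i\ge\tau}\frac1{\lambda_i}\le\frac{\tau^{1-k}}{\max_i\lambda_i}\le\frac{k\tau^{1-k}}{\Lambda}.$$

The rule thus has quality $(k\tau,k\tau^{1-k})$. Lemma 1 gives the factor $4kH^{1-1/k}+2\le5kH^{1-1/k}$.

If instead $\Gamma=n/s$, make $\ell$ draws from $\bar p$, look each one up, and pool them. The error is at most $W/\ell$. For $\ell=0$, return $0$, with error $\mu^2\le W$. In both cases the error is at most $\Gamma W/n$. □

Hence the ideal allocation of [1] is beaten on every instance with $V>5k\Gamma W$, by a factor of at least $V/(5k\Gamma W)$.

## 4 LOWER BOUND

We now show that the condition $V>5k\Gamma W$ cannot be relaxed by more than a constant depending on $k$.

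### 4.1 Hard Instances

Let $N\ge4$ and $Q=\lfloor(N-1)/2\rfloor\ge N/4$. Fix $\alpha>0$ with $\alpha Q<n$, and fix $0<\varphi<1/2$.

We form $Q$ *pairs*, each consisting of a *main* tuple and a *shadow* tuple. Pair $j$ has a hidden pattern $x_j\in\{0,1\}^k$, which sets its values and probabilities:

| Tuple | Value | $p_i$ if $x_{ji}=1$ | $p_i$ if $x_{ji}=0$ |
|---|---|---|---|
| main | $\mathrm{OR}(x_j)$ | $(1-\varphi)\alpha/n$ | $\varphi\alpha/n$ |
| shadow | $0$ | $\varphi\alpha/n$ | $(1-\varphi)\alpha/n$ |

The remaining one or two tuples have value $0$ and share the leftover probability equally. Every matching tuple has probability at least $\alpha/(2n)$ under some sampler, so

$$W\le 2knQ/\alpha.\tag{2}$$

The shadows ensure that a draw hits each pair with probability $\alpha/n$, whatever the sampler and the patterns. Given a hit on pair $j$ by sampler $i$, there are two cases:

- With probability $1-\varphi$, the draw is *ordinary* and returns the likelier tuple. It reveals exactly $x_{ji}$.
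- With probability $\varphi$, the draw is *rare* and returns the other tuple. It reveals exactly $(x_{ji},\mathrm{OR}(x_j))$.

A lookup in pair $j$ reveals exactly $x_j$.

### 4.2 What an Algorithm Can Learn

Let $P$ be a distribution on $\{0,1\}^k$, and let $1\le r\le k$. Let $\Delta:\{0,1\}^k\to\mathbb R$ satisfy $|\Delta|\le P/2$ and be orthogonal to every polynomial of degree less than $r$. Then $P_\theta=P+\theta\Delta$ is a distribution for each $\theta\in[-1,1]$.

We choose $\theta$ with density $\cos^2(\pi\theta/2)$, and then choose the patterns independently from $P_\theta$. Let $J$ bound the Fisher information about $\theta$ in one observation $(x_i,\mathrm{OR}(x))$, for all $i$ and $\theta$. Since $|\Delta|\le P_\theta$, the value $J=1$ is always valid.

**LEMMA 2.** *On this random instance, every algorithm satisfies*

$$\sqrt{\mathbb E(\hat\mu-\mu)^2}\ \ge\ \frac{Q\,|\Delta(0)|}{\sqrt{I+\pi^2}}-\frac{\sqrt Q}{2},\qquad I=\ell+\frac{Q\alpha^r}{r!}+Q\varphi\alpha^2+Q\varphi\alpha J .$$

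PROOF SKETCH. Fisher information adds over pairs, even for an adaptive algorithm. A pair contributes only if it is looked up, is hit at least $r$ times, or receives a rare draw. We count these pairs and apply the van Trees inequality. Appendix A has the full proof. □

### 4.3 Optimality of Selection

**THEOREM 2.** *For every $k\ge2$ and $\varepsilon\in(0,1)$, there are $c,\Gamma_0>0$ with the following property. If $\Gamma\ge\Gamma_0$, then every algorithm has a COUNT instance on which*

$$V\ge c\,\Gamma W>0\qquad\text{and}\qquad \mathrm{MSE}\ge(1-\varepsilon)\,V/n .$$

PROOF SKETCH. We take $\Delta$ proportional to parity, so that $r=k$, and make most patterns zero. We choose $\alpha$ and $\varphi$ so that rare draws supply almost all the information. The same draws account for almost all the variance of each single sampler, and the two leading constants agree. Appendix B has the full proof. □

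On these instances, all $k$ samplers have nearly the same variance. The difficulty therefore does not come from identifying the best one, and a better bandit strategy cannot remove it.

Theorems 1 and 2 together solve Problem 1 for fixed $k$.

**COROLLARY 1.** *For fixed $k\ge2$ and all sufficiently large $\Gamma$,*

$$\rho=\Theta\big(\min\{n/s,\ (N/s)^{1-1/k}\}\big).$$

*In particular, a constant price requires $s=\Omega(\min\{n,N\})$.*

## 5 EXTENSION TO MANY SAMPLERS

The constants in Corollary 1 depend on $k$. When $k$ grows, exact inclusion–exclusion becomes wasteful, and it is better to approximate it. Let $\deg_\delta(\mathrm{OR}_k)$ be the least degree of a real polynomial that is within $\delta$ of OR on $\{0,1\}^k$. We use the following published result.

**FACT 1 ([9]; see also [10, Theorem 1]).** *There is an absolute constant $A\ge2$ such that, for $2^{-k}\le\delta\le1/3$,*

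$$A^{-1}\sqrt{k\ln(1/\delta)}\le\deg_\delta(\mathrm{OR}_k)\le A\sqrt{k\ln(1/\delta)}.$$

The upper bound also holds for $\delta<2^{-k}$, since the degree never exceeds $k$.

**Better Miss Rules.** A low-degree approximation trades a small bias for a large reduction in variance. We also give a rule whose quality does not depend on $k$.

**LEMMA 3.** *(a) For $0<\tau\le1/3$ and $d=\deg_\tau(\mathrm{OR}_k)$, there is a miss rule of quality $(2k\tau,\ k(8k/\tau)^d)$.*

*(b) For $H>1$, there is a miss rule of quality $(1/L,\ H^{3/4})$ that depends only on the total count $\sum_iC_i$.*

**Matching Instances.** When no low-degree approximation exists, duality supplies the function $\Delta$ needed in Lemma 2.

**LEMMA 4.** *Let $0<\delta\le1/3$ and $r=\deg_\delta(\mathrm{OR}_k)$. If $H\delta^2\ge208$, then*

$$\rho\ \ge\ \frac{H\delta^2}{1664\,k}\cdot\min\Big\{\frac re\,H^{-1/r},\ \frac nN\Big\}.$$

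Appendices C and D prove these lemmas. Optimizing their parameters gives the following result.

**THEOREM 3.** *There is an absolute constant $H_0$ such that, for all $H\ge H_0$ and $k\ge2$,*

$$\ln\frac H\rho=\Theta\Big(\ln^+\frac Nn+\frac Lk+\Big(\frac{L^2}k\Big)^{1/3}+\ln L\Big),$$

*where $\ln^+z=\max\{\ln z,0\}$. If also $k\ge L^2$ and $n\ge NL$, then $\rho=\Theta(H/L)$. All implied constants are absolute.*

PROOF SKETCH. At degree $r\le k$, the cost of seeing a tuple $r$ times contributes $L/r$ to the exponent, and the approximation error contributes about $r^2/k$. These terms balance at $r\approx(kL)^{1/3}$, unless that exceeds $k$. Appendix E has the full proof. □

For $n=N$, the theorem has three regimes. The term $L/k$ dominates up to $k\approx\sqrt L$. The cube-root term then dominates up to $k\approx L^2/\ln^3L$. Beyond that point, the best saving over the factor $H$ is only polylogarithmic in $H$.

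## 6 RELATED WORK

We group earlier work by what it assumes about the samplers.

**Selecting a Sampler.** Neufeld et al. [2] reduce allocation among unbiased estimators to a bandit problem. They prove upper and lower regret bounds for the plain average. SamComb [1] develops bandit allocation for database samplers. Both compete with $V/n$. Our results say when arbitrary estimators can be guaranteed to do better.

**Pooling with Known Overlaps.** The balance heuristic of Veach and Guibas [3] and its refinements [4, 5] evaluate every sampler's probability at every draw. Multiplicity estimators for multiple-frame surveys need the number of frames containing each sampled unit [6]. To our knowledge, the worst-case price of withholding the other samplers' probabilities has not been determined before, nor has its trade-off with lookups.

**Estimating from Collisions.** Two papers are closest to ours in technique. Cohen and Kaplan [7] estimate OR and maximum from independent weighted samples. They show that no nonnegative unbiased estimator exists when the sampling seeds are unknown. Our lower bounds are quantitative and allow bias and negative weights.

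Eden et al. [8] use alternating sums of collision counts to correct one sampler whose stated probabilities are slightly wrong. They obtain sample complexities of the form $N^{1-1/j}$ from $j$-wise collisions. Rule (1) uses a similar cancellation. Their guarantee depends on the smallest probability, while ours holds for arbitrary probabilities and compares several samplers with their mixture.

**Polynomial Methods.** Approximate inclusion–exclusion is due to Linial and Nisan [11]. The duality in Lemma 4 is standard; see [12]. Moment matching and polynomial estimators are established tools for support size [13, 14] and for recovery from erased coordinates [15]. Lemma 3(b) follows the idea of smoothing an alternating series [16].

## 7 CONCLUSION

We studied how far sampler combination can improve on the best single sampler when each draw reveals only its own probability. For fixed $k$ and large $\Gamma$, the worst-case answer has a threshold at $V/W\asymp\Gamma$. Above it, a simple estimator beats the ideal allocation of [1] on every instance. Below it, no algorithm can guarantee a constant-factor improvement. For growing $k$, we determined $\ln(H/\rho)$ up to absolute constants. The leading constant in the cube-root regime remains open.

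## APPENDIX

## A PROOF OF LEMMA 2

We use the van Trees inequality [17] in the following form. Suppose an observation takes finitely many values, with probabilities that are positive and smooth in $\theta\in[-1,1]$, and has Fisher information at most $I$. If $\theta$ has density $\cos^2(\pi\theta/2)$ and $\psi$ is affine, then every estimator satisfies

$$\mathbb E(\hat\psi-\psi(\theta))^2\ge\frac{(\psi')^2}{I+\pi^2}.\tag{3}$$

By conditioning on its random bits, we may assume that the algorithm is deterministic. It then has finitely many possible transcripts on our instances. The set of possible transcripts does not depend on $\theta$, because $P/2\le P_\theta\le3P/2$.

**First Part: information adds over pairs.** Fix $\theta$. At any time, let $\mathcal X_j$ be the set of patterns consistent with what has been revealed about pair $j$. The pair hit by a draw, and whether the draw is rare, are independent of the patterns and of the chosen sampler. Hence the probability of a transcript is $\prod_jP_\theta(\mathcal X_j)$ times a factor free of $\theta$. Given the transcript, the patterns are independent, with laws $P_\theta(\cdot\mid\mathcal X_j)$.

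The derivative of the log-likelihood is therefore $\sum_j\sigma_j$, where

$$\sigma_j=\frac{\sum_{x\in\mathcal X_j}\Delta(x)}{P_\theta(\mathcal X_j)}=\mathbb E_\theta\Big[\frac{\Delta(x_j)}{P_\theta(x_j)}\ \Big|\ \text{transcript}\Big].$$

As the transcript grows, each $\sigma_j$ is a martingale that starts at $0$ and is bounded by $1$ in absolute value. One operation changes at most one of these martingales, so their final values are pairwise orthogonal. The Fisher information is thus $\sum_j\mathbb E_\theta\sigma_j^2$.

**Second Part: few pairs contribute.** We use $\sigma_j^2\le1$ for three kinds of pairs:

- Pairs that are looked up. There are at most $\ell$.
- Pairs hit by at least $r$ draws. Their expected number is at most $Q\binom nr(\alpha/n)^r\le Q\alpha^r/r!$.
- Pairs hit by a rare draw and by another draw. Their expected number is at most $Qn^2\varphi(\alpha/n)^2=Q\varphi\alpha^2$.

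Consider any other pair. If it received no rare draw, then $\mathcal X_j$ fixes fewer than $r$ coordinates. The indicator of $\mathcal X_j$ has degree less than $r$, so $\sigma_j=0$.

Otherwise, the only operation on the pair was one rare draw, and we charge $\sigma_j^2$ to that draw. Given the past, a draw is a rare hit on an untouched pair with probability at most $Q\varphi\alpha/n$. Given such a hit, the expected value of $\sigma_j^2$ immediately afterwards is at most $J$. The total expected charge is at most $Q\varphi\alpha J$. Hence the Fisher information is at most $I$.

Finally, let $\psi(\theta)=\mathbb E_\theta\mu=Q(1-P_\theta(0))$, so that $|\psi'|=Q|\Delta(0)|$. Given $\theta$, the count $\mu$ is binomial, so $\mathbb E(\mu-\psi(\theta))^2\le Q/4$. Inequality (3) and the triangle inequality in $L^2$ give the lemma. □

## B PROOF OF THEOREM 2

Put

$$\eta=\varepsilon/8,\qquad \delta=\eta^22^{-k},\qquad h=\eta\big(\tfrac12-2^{-k}\big),\qquad K=\frac{13h}{\eta\delta^2}.$$

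Then $\eta/4\le h\le\eta/2$, $\delta\le\eta h$ and $K\ge1$. Asymptotic notation below refers to $\Gamma\to\infty$ with $k$ and $\varepsilon$ fixed, uniformly in the other parameters. Note that $N\ge H\ge\Gamma$.

**The prior.** Under $P$, a pattern is $0$ with probability $1-\eta$ and is otherwise uniform on $\{0,1\}^k$. Let $\Delta(x)=\delta(-1)^{x_1+\dots+x_k}$. Then $|\Delta|\le\eta P$, and we may take $r=k$.

The observation $(x_i,\mathrm{OR}(x))$ has three outcomes:

- The outcome $(1,1)$ has probability independent of $\theta$, because $k\ge2$.
- The outcome $(0,1)$ has probability $h-\theta\delta\ge(1-\eta)h$.
- The outcome $(0,0)$ has probability at least $1-\eta$, with derivative $\delta$.

Its Fisher information is at most $\delta^2(1+h)/((1-\eta)h)$. We may therefore take $J=(1+4\eta)\delta^2/h$.

**The parameters.** Set

$$M=Ks,\qquad G=\frac{\Gamma}{4K^2},\qquad\varphi=\frac1G,\qquad\alpha=\frac{MG}Q,\qquad T=\frac{Q^2h}M .$$

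For large $\Gamma$ we have $\varphi<1/2$. Also, $\alpha Q=s\Gamma/(4K)<n$. Since $Q\ge N/4$,

$$\alpha\le\frac{\Gamma}{KH}\le\frac{H^{-1/k}}K .$$

It follows that $Q\alpha^k\le s$, $Q\varphi\alpha=M$ and $Q\varphi\alpha^2=M\alpha\le s$. By the choice of $K$,

$$I+\pi^2\le13s+MJ=(1+5\eta)M\delta^2/h .$$

Moreover, $Q/T\le4K/(hH)=o(1)$.

Clip the algorithm's output to $[0,Q]$, which cannot increase its error on these instances. Lemma 2 gives

$$\mathbb E(\hat\mu-\mu)^2\ge(1-5\eta-o(1))\,T.\tag{4}$$

**Fixing an instance.** Let $R_i$ be the number of pairs with $x_{ji}=0$ and $x_j\ne0$. Call an instance *typical* if $|R_i-Qh|\le2\eta Qh$ for every $i$.

Given $\theta$, each $R_i$ is binomial with mean within $\eta Qh$ of $Qh$. By Chebyshev's inequality, an instance is atypical with probability at most $k/(4\eta^2h^2Q)$. The squared error is at most $Q^2$, so atypical instances contribute $O(Q)=o(T)$ to (4). Hence some typical instance has

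$$\mathrm{MSE}\ge(1-5\eta-o(1))\,T.$$

**Its benchmarks.** By (2),

$$\mu^2\le W\le\frac{2knT}{hG}=o(nT).\tag{5}$$

Consider the sum $\sum_ty_t^2/p_i(t)$. The $R_i$ matching tuples with $x_{ji}=0$ contribute $R_i\,n/(\varphi\alpha)=nT\cdot R_i/(Qh)$. The other matching tuples contribute at most $2nQ/\alpha=o(nT)$. This holds for every $i$, so

$$(1-2\eta-o(1))\,T\le V/n\le(1+2\eta+o(1))\,T .$$

For large $\Gamma$, we obtain $\mathrm{MSE}\ge(1-8\eta)V/n=(1-\varepsilon)V/n$ and $V\ge nT/2$. The latter bound and (5) give

$$V\ge\frac{hG}{4k}\,W=\frac{h}{16kK^2}\,\Gamma W .$$

Finally, $W>0$ because $R_1>0$. □

## C PROOF OF LEMMA 3

**Part (a).** Let $\tilde F$ be a multilinear polynomial of degree $d$ that is within $\tau$ of OR, and put $F=1-\tilde F+\tilde F(0)$. Then $F(0)=1$, and $|F(x)|\le2\tau\le1$ at all other Boolean points.

Let $Z_i=C_i/\lambda_i$ if $\tau\le\lambda_i\le1$, and $Z_i=0$ otherwise. Define

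$$g=F(Z)\prod_{i:\ \lambda_i>1}\Big(1-\frac{C_i}{\lambda_i}\Big).$$

This is a miss rule, and $F(Z)$ is independent of the product.

The vector $x=\mathbb EZ$ is Boolean, and $\operatorname{var}(Z_i)\le1/\tau$. By multilinearity,

$$F(Z)=\sum_{|S|\le d}\partial_SF(x)\prod_{i\in S}(Z_i-x_i).$$

The summands are orthogonal. Each $\partial_SF(x)$ is a signed sum of $2^{|S|}$ values of $F$ at Boolean points. Hence $\mathbb EF(Z)=F(x)$ and

$$\mathbb EF(Z)^2\le\sum_{j\le d}\binom kj(4/\tau)^j\le(k+1)^d(4/\tau)^d\le(8k/\tau)^d .$$

If some rate exceeds $1$, then $b=0$. The product has second moment at most $1/\max_i\lambda_i\le k/\Lambda$, which gives the variance bound.

If no rate exceeds $1$, then $\Lambda\le k$, which again gives the variance bound. In this case $b=F(x)$. If $x=0$, all rates are below $\tau$, so $\Lambda b^2\le k\tau$. If $x\ne0$, then $\Lambda b^2\le4k\tau^2\le2k\tau$.

**Part (b).** Let $C=\sum_iC_i\sim\mathrm{Poisson}(\Lambda)$. Take $g=g(C)$, where

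$$g(j)=\frac{(-L)^j\,j!}{(2j+1)!}.$$

Then $g(0)=1$, and

$$b=e^{-\Lambda}\sum_{j\ge0}\frac{(-L\Lambda)^j}{(2j+1)!}=e^{-\Lambda}\,\frac{\sin\sqrt{L\Lambda}}{\sqrt{L\Lambda}}.$$

Thus $\Lambda b^2\le1/L$.

Since $(2j+1)!\ge4^j(j!)^2$, we have $|g(j)|\le(L/4)^j/j!$. Using $\Lambda\Pr(C=j)=(j+1)\Pr(C=j+1)$ and $j+1\le2^j$, we get

$$\Lambda\,\mathbb Eg(C)^2\le\max_j\,(j+1)g(j)^2\le\max_j\Big(\frac{(\sqrt2L/4)^j}{j!}\Big)^2\le e^{L/\sqrt2}\le H^{3/4}.\qquad\square$$

## D PROOF OF LEMMA 4

Since $\delta\le1/3$, we have $1\le r\le k$. The uniform distance from OR to the space of polynomials of degree less than $r$ exceeds $\delta$. By linear programming duality, there is a function $\Psi$ orthogonal to this space with

$$\sum_x|\Psi(x)|=1\qquad\text{and}\qquad\sum_x\Psi(x)\,\mathrm{OR}(x)>\delta.$$

Orthogonality to constants gives $|\Psi(0)|>\delta$.

Apply Lemma 2 with

$$P=|\Psi|,\qquad\Delta=\Psi/2,\qquad\alpha=\min\{(r/e)H^{-1/r},\ n/N\}.$$

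Then $\alpha Q<n$. Since $r!\ge(r/e)^r$, we also have $Q\alpha^r/r!\le Q/H\le s$. Take $J=1$, and choose $\varphi<1/2$ so small that $Q\varphi(\alpha^2+\alpha)\le1$. Then $I+\pi^2\le13s$.

The assumption $H\delta^2\ge208$ implies $Q\delta^2\ge52s$. Therefore

$$\sqrt{\mathbb E(\hat\mu-\mu)^2}\ge\frac{Q\delta}{2\sqrt{13s}}-\frac{\sqrt Q}2\ge\frac{Q\delta}{4\sqrt{13s}} .$$

So some instance has $\mathrm{MSE}\ge Q^2\delta^2/(208s)$. Comparing with (2), and using $Q/s\ge H/4$, gives

$$\rho\ge\frac{Q\delta^2\alpha}{416\,ks}\ge\frac{H\delta^2\alpha}{1664\,k}.\qquad\square$$

## E PROOF OF THEOREM 3

Write $D=\ln(H/\rho)$ and $U=(L^2/k)^{1/3}$, so that $U^{3/2}\sqrt k=L$. We assume throughout that $H$ exceeds a sufficiently large absolute constant.

**First Part: lower bounds on $D$.** The proof of Theorem 1 shows that $\rho\le n/s$ and $\rho\le5kH^{1-1/k}$. Lemmas 1 and 3(b) give $\rho\le3H/L$. Hence

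$$D\ge\ln(N/n),\qquad D\ge L/k-\ln(5k),\qquad D\ge\tfrac12\ln L>0.\tag{6}$$

Let $u=(4A)^{-2/3}U$. We claim that

$$D\ge u-\ln(8k).\tag{7}$$

This is immediate if $u<\ln(8k)$. Otherwise, use Lemma 3(a) with $\tau=e^{-u}$. Fact 1 gives $d\le A\sqrt{ku}$, so

$$(8k/\tau)^d\le e^{2ud}\le\exp\big(2Au^{3/2}\sqrt k\big)=\sqrt H .$$

Since $u\le L^{2/3}\le L/2$, Lemma 1 gives $\rho\le2(2kHe^{-u}+k\sqrt H+1)\le8kHe^{-u}$. This proves (7).

If $k\le L^2$, then $\ln(8k)\le3\ln L\le6D$. So (6) and (7) give $L/k\le7D$ and $u\le7D$. If $k>L^2$, then $L/k$ and $U$ are both at most $1$. In either case, all four terms in the theorem are $O(D)$.

**Second Part: upper bounds on $D$.** Suppose first that $k\le L^2$, so that $U\ge1$. Take $\delta=e^{-2U}\le1/3$ and $r=\deg_\delta(\mathrm{OR}_k)$. There are two cases.

- If $\delta\ge2^{-k}$, then Fact 1 gives $r\ge\sqrt{kU}/A$, and so $L/r\le AU$.
- If $\delta<2^{-k}$, then $r=k$. Indeed, the function $2^{-k}(-1)^{x_1+\dots+x_k}$ has $\ell_1$ norm $1$, is orthogonal to all lower degrees, and has inner product $-2^{-k}$ with OR.

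In both cases, $L/r\le L/k+AU$. Also, $H\delta^2\ge\exp(L-4L^{2/3})\ge208$. Lemma 4 now gives

$$D\le4U+\ln(1664k)+1+\frac Lr+\ln^+\frac Nn=O\Big(\ln^+\frac Nn+\frac Lk+U+\ln L\Big).$$

For larger $k$, we use the inequality

$$\rho(N,k,n,\ell)\ge\tfrac12\,\rho(N,k',n,\ell)\qquad\text{for }2\le k'\le k.\tag{8}$$

To prove it, turn $k'$ samplers into $k$ by listing each at least $\lfloor k/k'\rfloor\ge k/(2k')$ times. This at most doubles $W$, and each operation on the new instance is simulated by one operation on the old one.

For $k>L^2$, apply (8) with $k'=\lfloor L^2\rfloor$. The previous bound gives $D=O(\ln^+(N/n)+\ln L)$, which completes the first assertion.

Finally, let $k\ge L^2$ and $n\ge NL$. Apply Lemma 4 with $k'=\lfloor L^2\rfloor$ samplers and $\delta=1/3$. Fact 1 gives $r\ge L/(2A)$, so both terms in the minimum are $\Omega(L)$. With (8), this gives $\rho=\Omega(H/L)$. The matching bound $\rho\le3H/L$ was shown in the first part. □
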